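# Gaussian Graphical Model Selection on Random Graphs: Edgewise Thresholds and the Price of Walk-Summability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how few samples suffice to learn an Erdős–Rényi graph from an $\alpha$-walk-summable Gaussian graphical model when the edge potentials may be any function of the graph. With $p$ nodes and average degree $c=o(p)$, the known necessary condition for exact recovery is $n=\Omega(c\log(p/c))$. We show that no choice of potentials attains it, and we find the sharp threshold. It is asymptotic to $2\alpha^{-2}c^2\log(p/c)$ when $c^2\ge\log\log p$, and to $2(\alpha^{-2}-1)\log p\,\log\log p/\log\log\log p$ when $c$ is constant. We also prove a law for individual edges, valid for every choice of potentials when the degrees and the sample size are polylogarithmic. Apart from a vanishing fraction of the edges, an edge $ij$ can be found precisely when $n\,I(X_i;X_j)$ exceeds $\log p$. A correlation test with no tuning parameters attains this limit.

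## 1. Introduction

A Gaussian graphical model records conditional independence among $p$ variables in a graph, and model selection is the task of finding this graph from $n$ samples. Its difficulty depends on both the graph and the edge potentials. Most lower bounds fix a class of graphs and consider the least favorable potentials.

Anandkumar, Tan and Willsky (2011) proved a bound of another kind. After analyzing a local test for walk-summable models, they showed that learning an Erdős–Rényi graph of average degree $c$ requires $n=\Omega(c\log(p/c))$ samples. They likened the problem to source coding with an encoder that the learner cannot design. Their bound, however, holds for every encoder, that is, for every rule assigning walk-summable potentials to graphs. This suggests a question that appears not to have been asked: *does any rule attain the bound, and if not, what does the best rule achieve?*

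The potentials are real numbers that may depend on the whole graph, so an edge with negligible potential could be announced through the potentials of other edges. Two graphs differing in one edge may have unrelated distributions, and the usual comparison of neighboring graphs does not apply. We show that such indirect signaling can reveal only a vanishing fraction of the edges. This fraction nevertheless determines the exact recovery threshold for sparse graphs.

### 1.1 Summary of Results

Our first result concerns an arbitrary fixed rule on a sparse random graph. No estimator, even one that knows the rule, finds more than a negligible number of the edges with $nI(X_i;X_j)\le(1-\epsilon)\log p$. The pruned correlation test (PCT) in Algorithm 1 knows nothing about the rule, and finds almost all edges with $nI(X_i;X_j)\ge(1+\epsilon)\log p$. It runs in time $O(np^2+p^3)$.

> **Algorithm 1 (PCT).** Compute the uncentered sample correlations $\hat\rho_{ij}$. Define $\xi\in(0,1)$ by
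> $$(1-\xi^2)^{(n-2)/2}=p^{-1}\exp(-\sqrt{\log p}).$$
> Output the pair $ij$, labeled with the sign of $\hat\rho_{ij}$, if $|\hat\rho_{ij}|>\xi$ and no third node $k$ has $\min(|\hat\rho_{ik}|,|\hat\rho_{jk}|)>|\hat\rho_{ij}|$.

Our second result answers the question. For $\alpha$-walk-summable models on Erdős–Rényi graphs, the least number of samples that any rule permits for exact recovery is asymptotic to

$$
\frac{2\log(p/c)}{\alpha^2}\max\{c^2,\ (1-\alpha^2)d\},\qquad\text{where } d\log\frac dc=\log\log\frac pc .
$$

We also find the threshold when errors are allowed. Finally, we show that for $c\ge\log p$, well-conditioned models that need not be walk-summable can be learned from $O(c\log p)$ samples. The quadratic dependence on $c$ is therefore due to walk-summability itself.

### 1.2 Related Work

Walk-summability was introduced by Malioutov et al. (2006). Wang et al. (2010) proved minimax lower bounds in terms of the smallest normalized potential $J_{\min}$, and Misra et al. (2020) gave upper bounds without eigenvalue conditions. Kelner et al. (2020) learn walk-summable models in polynomial time without local separation. These results are governed by the weakest edge, and their lower bounds concern specially chosen hard models. To our knowledge, $c\log(p/c)$ has remained the best order of lower bound valid for every rule on the Erdős–Rényi ensemble.

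For Ising models with a common edge weight, Shanmugam et al. (2014) give lower bounds on dense random graphs, and Scarlett and Cevher (2016) give lower bounds for approximate recovery. Closest to our edgewise law is the work of Hou and Liu (2026), who locate the threshold for recovering a hidden graph at a critical Kullback–Leibler divergence. In their model the observations on different pairs are independent, and all edges share one distribution. Neither property holds here. Jog and Loh (2015) bound the divergence caused by omitting an edge from below by a conditional mutual information. The quantity that governs recovery here is the marginal mutual information.

Several of our tools are borrowed. The pruning step is the rule of Margolin et al. (2006), a local form of the method of Chow and Liu (1968). The tree approximation follows Anandkumar et al. (2011). Our converse combines a change of measure, as in Verdú and Han (1994), with a covering argument, as in Yang and Barron (1999). Our construction adapts the star decomposition of Krivelevich and Sudakov (2003) and the coloring argument of Witsenhausen (1976).

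**Paper Outline.** Section 2 sets up the model. Section 3 treats a given rule and Section 4 the best rule. Section 5 drops walk-summability, and Section 6 concludes. The proofs are in the appendices.

## 2. Preliminaries and System Model

### 2.1 Gaussian Graphical Models

We identify a graph $G$ on $\{1,\dots,p\}$ with its edge set. A model on $G$ is $X\sim\mathcal N(0,\Sigma)$ with $\Sigma^{-1}=J=\mathbf I-R$, where $R$ is symmetric and vanishes on the diagonal and off $G$. It is *$\alpha$-walk-summable* if $\|\bar R\|\le\alpha$. Here $\bar R=(|R_{ij}|)$, the norm is the spectral norm, and $\alpha\in(0,1)$ is fixed.

The unit diagonal is also the normalization used in the converse of Anandkumar et al. (2011). Some normalization is necessary, since otherwise one variance could reveal the whole graph in a single sample.

For a pair $e=ij$, let $\rho_e$ be the correlation of $X_i$ and $X_j$, and put

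$$
I_e=I(X_i;X_j)=-\tfrac12\log(1-\rho_e^2),\qquad s_e=|R_e|\sqrt{\Sigma_{ii}\Sigma_{jj}} .
$$

### 2.2 Graph Ensembles and Parameterizations

An ensemble is of *type $(c,q)$*, where $1\le c\le qp$, if edges occur independently, each with probability at most $q$, and the expected number of edges is at most $cp/2$. We write $L=\log(1/q)$. The Erdős–Rényi ensemble $\mathcal G_{\rm ER}(p,c/p)$ is of type $(c,c/p)$.

A *parameterization* is any map $G\mapsto R_G$ assigning to each graph an $\alpha$-walk-summable model on it. It is *proper* if every edge receives a nonzero potential. An estimator $\hat G$ sees $n$ samples that are independent given $G$. It may be randomized and may depend on the parameterization.

"With high probability" (w.h.p.) means with probability tending to one over the graph and the samples, uniformly in the parameterization and the estimator. For example, $|G|\le cp$ w.h.p. Logarithms are natural. The letters $a$ and $C$ denote positive constants independent of $p$, which may change from line to line.

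## 3. Guarantees for a Given Parameterization

### 3.1 Assumptions

- **(A1) Sparse ensemble:** The ensemble is of type $(c,q)$ with $qp=O(\operatorname{poly}\log p)$.
- **(A2) Sample scaling:** $n=\Omega(\log p)$ and $n=O(\operatorname{poly}\log p)$.

Assumption (A1) covers Erdős–Rényi graphs, block models, and power-law graphs with independent edges and a polylogarithmic cutoff on expected degrees. We require no lower bound on the potentials and no homogeneity among them.

### 3.2 Optimality of the Pruned Correlation Test

Fix $\epsilon\in(0,1)$. Call an edge of $G$ *weak* if $nI_e\le(1-\epsilon)\log p$, and *strong* if $nI_e\ge(1+\epsilon)\log p$.

**Theorem 1 (Edgewise Threshold).** *Under (A1) and (A2), the following hold w.h.p. for every parameterization.*

*(a) An estimator that outputs at most $2cp$ pairs outputs $O(cp\log\log p/\log p)$ weak edges.*

*(b) PCT outputs at most $p\exp(-a\sqrt{\log p})$ non-edges. With at most the same number of exceptions, it outputs every strong edge $e$, labeled with the sign of $R_e$.*

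**Remarks:**

1. **Optimality for each parameterization:** An output with more than $2cp$ pairs is w.h.p. farther from $G$ than the empty graph is. Hence PCT with $\frac{1+\epsilon}{1-\epsilon}n$ samples is as accurate in edit distance as any estimator with $n$ samples, up to $o(cp)$ errors.

2. **Marginal and conditional information:** On a star with $k$ leaves and potentials $\alpha/\sqrt k$, we have $I_e\sim\alpha^2/(2(1-\alpha^2)k)$ as $k\to\infty$. This exceeds the conditional mutual information $-\frac12\log(1-R_e^2)$ by the factor $(1-\alpha^2)^{-1}$, so the two quantities predict different thresholds.

**Proof Outline.** Part (b), proved in Appendix B, uses the fact that correlations multiply along paths in a tree. For part (a), proved in Appendix D, we show that any large set of weak edges has a large subset $F$ whose deletion lowers the log-likelihood by appreciably less than $L|F|$. Deletion raises the log prior probability by about $L|F|$ or more. The parameterization may treat $G\setminus F$ quite differently from $G$, so we take a union bound over a net of all models on $G\setminus F$. The size of this net gives the error term.

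## 4. Necessary and Sufficient Conditions for the Best Parameterization

### 4.1 Setup

Let $G\sim\mathcal G_{\rm ER}(p,c/p)$ with $1\le c=o(p)$, so that $L=\log(p/c)\to\infty$. An estimator *succeeds at distortion* $\delta\in[0,1)$ if $|\hat G\triangle G|\le\delta cp/2$. Exact recovery is the case $\delta=0$. Define $\ell$ and $d>c$ by

$$
\ell=\log\min\{1/\delta,\ L\},\qquad d\log(d/c)=\ell,
$$

and set

$$
N=\frac{2L}{\alpha^2}\max\{(1-\delta)^2c^2,\ (1-\alpha^2)d\}. \tag{1}
$$

When $d\gg c$, the fraction of nodes of degree at least $d$ is $\exp(-(1+o(1))\ell)$. We will often use the bounds $d\le\max\{\mathrm ec,\ell\}$ and $\ell\le d\log d$.

### 4.2 Exact Recovery and Recovery with Distortion

**Theorem 2 (Coding Theorem for Walk-Summable Models).** *Suppose that $\delta$ is bounded away from $1$, and that $\delta\to0$ or $c\to\infty$. Fix $\epsilon\in(0,1)$.*

*(a) If $n\le(1-\epsilon)N$, then under every parameterization, every estimator fails w.h.p.*

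*(b) If $n\ge(1+\epsilon)N$, then under some proper parameterization, some estimator succeeds w.h.p.*

**Remarks:**

1. **Constant degree:** For fixed $c$ and $\delta=0$,
$$
N\sim\frac{2(1-\alpha^2)}{\alpha^2}\cdot\frac{\log p\,\log\log p}{\log\log\log p}.
$$
Thus $O(\log p)$ samples never suffice, and the leading term does not depend on $c$.

2. **Growing degree:** We have $N=2(1-\delta)^2c^2\log(p/c)/\alpha^2$ for large $p$ if $\delta=0$ and $c^2\ge\log\log p$, or if $\delta>0$ is fixed and $c\to\infty$.

3. **Comparison with Anandkumar et al. (2011):** For exact recovery, $N/(cL)$ has order $\max\{c,d/c\}\ge\sqrt d\to\infty$. Their necessary condition is therefore never of the right order when $c=o(p)$. Part (a) also strengthens their weak converse to a strong one.

4. **Comparison with bounds based on $J_{\min}$:** For fixed $c$, the maximum degree is $\Delta\sim\log p/\log\log p$, and $J_{\min}\le\alpha/\sqrt\Delta$. A guarantee of order $J_{\min}^{-2}\log p$ is then at least of order $\log^2p/\log\log p$. Our construction needs far fewer samples because it describes the edges at the highest-degree nodes through the signs of the other potentials.

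### 4.3 Proof Techniques

Once weak edges are known to be essentially invisible, the converse reduces to bounding the number of strong edges. The two terms in (1) come from the following inequalities, which hold on every graph.

**Lemma 3 (Budgets under Walk-Summability).** *Every $\alpha$-walk-summable model satisfies*

$$
\sum_{e\in G}s_e(1-\alpha|\rho_e|)\le\frac{\alpha p}2,
\qquad
\max_i\sum_{j\ne i}s_{ij}^2(1-\rho_{ij}^2)\le\frac{\alpha^2}{1-\alpha^2}. \tag{2}
$$

The first inequality is tight for a perfect matching and the second for a star. In Appendix C we show that a random graph can nearly exhaust both budgets at once, since its large stars interact little with the rest of the graph. Walk-summability places no constraint on signs, which leaves them free to carry an error-correcting code.

## 5. Implications for Models That Are Not Walk-Summable

The converse of Anandkumar et al. (2011) uses walk-summability only through the weaker condition $\|R\|\le\alpha$. Under that condition alone, their bound has the right order when $\log p\le c\le p^{1-a}$.

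**Proposition 4 (Well-Conditioned Models).** *Let $G\sim\mathcal G_{\rm ER}(p,c/p)$ with $c\ge\log p$. There is a map $G\mapsto R_G$, with $R_G$ supported exactly on $G$ and $\|R_G\|\le\alpha$, under which $O(c\log p)$ samples suffice for exact recovery w.h.p.*

The proof is in Appendix C.3. In this range, requiring walk-summability multiplies the best possible sample size by a factor of order $c$.

## 6. Conclusion

We determined the sample complexity of the most favorable walk-summable model on an Erdős–Rényi graph. We also showed that, on sparse random graphs, a simple test is asymptotically optimal in edit distance under every parameterization. Theorem 2 leaves out the regime in which both $c$ and $\delta>0$ are constant. Theorem 1 reduces that regime to maximizing the number of strong edges, a problem we have not solved. We also do not know whether an edgewise law holds for every parameterization when $n$ is polynomial in $p$.

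## Appendix A. Walk-Summable Gaussian Graphical Models

### A.1 Variances and Correlations

Put $\Gamma=\sum_{k\ge0}\bar R^k$, so that $\|\Gamma\|\le(1-\alpha)^{-1}$. The expansion $\Sigma=\sum_kR^k$ expresses covariances as sums over walks. Hence any model with $|R'|\le\bar R$ entrywise has covariances bounded in absolute value by the entries of $\Gamma$. The walks of length at least $\gamma$ between two given nodes have total absolute weight $O(\alpha^\gamma)$.

**Lemma 5 (Basic Bounds).** *For $i\neq j$, we have $1\le\Sigma_{ii}\le(1-\alpha^2)^{-1}$, $|\rho_{ij}|\le\alpha$, and $\sum_k\rho_{ik}^2\le(1-\alpha)^{-2}$. If the edge $e=ij$ lies on no cycle of length at most $\gamma$, then*

$$
\rho_e=(R_e+O(\alpha^\gamma))\sqrt{\operatorname{Var}(X_i|X_j)\operatorname{Var}(X_j|X_i)},
\qquad s_e=\frac{|\rho_e|}{1-\rho_e^2}+O(\alpha^\gamma). \tag{3}
$$

*Proof:* First, $\Sigma_{ii}\ge1/J_{ii}=1$. Since $(1-x)^{-1}\le(1+x)/(1-\alpha^2)$ for $|x|\le\alpha$, we have $\Sigma\preceq(\mathbf I+R)/(1-\alpha^2)$, which gives the upper bound on $\Sigma_{ii}$.

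The eigenvalues $\lambda_1,\lambda_2$ of the $2\times2$ block $\Sigma_e$ lie in $[(1+\alpha)^{-1},(1-\alpha)^{-1}]$. Thus $1-\rho_e^2\ge4\lambda_1\lambda_2/(\lambda_1+\lambda_2)^2\ge1-\alpha^2$. Also $\sum_k\rho_{ik}^2\le(\Sigma^2)_{ii}\le(1-\alpha)^{-2}$.

By the Schur complement formula, $-(\Sigma_e^{-1})_{ij}$ equals $R_e$ plus the weight of the longer walks from $i$ to $j$ whose interior avoids $i$ and $j$. These walks have length at least $\gamma$, so

$$
-(\Sigma_e^{-1})_{ij}=R_e+O(\alpha^\gamma). \tag{4}
$$

The left side equals $\rho_e/((1-\rho_e^2)\sqrt{\Sigma_{ii}\Sigma_{jj}})$, and $\operatorname{Var}(X_i|X_j)=\Sigma_{ii}(1-\rho_e^2)$. This gives (3). $\square$

### A.2 Proof of Lemma 3

Let $v_i=\sqrt{\Sigma_{ii}}$. Since $\Sigma=\mathbf I+R\Sigma$,

$$
2\sum_es_e=v^T\bar Rv\le\alpha\operatorname{tr}\Sigma=\alpha p+\alpha\operatorname{tr}(R\Sigma)\le\alpha p+2\alpha\sum_es_e|\rho_e| .
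$$

This is the first inequality.

For the second, fix $i$, let $u=(|R_{ij}|)_{j\ne i}$, and let $\bar R'$ be $\bar R$ with node $i$ deleted. For $x\in(\alpha,1)$, the matrix $x\mathbf I-\bar R$ is positive definite, so $u^T(x\mathbf I-\bar R')^{-1}u<x$. Entrywise,

$$
(x\mathbf I-\bar R')^{-1}\ge x^{-1}\sum_k(\bar R')^k\ge0 .
$$

The $j$th diagonal entry of the sum is at least $\operatorname{Var}(X_j|X_i)$. Keeping only diagonal terms and letting $x\downarrow\alpha$ gives $\sum_jR_{ij}^2\Sigma_{jj}(1-\rho_{ij}^2)\le\alpha^2$. Multiply by $\Sigma_{ii}\le(1-\alpha^2)^{-1}$. $\square$

## Appendix B. Sample-Based Analysis

### B.1 Local Structure

From now on $\gamma=\lceil(\log\log p)^2\rceil$. Under (A2), $\alpha^\gamma=o(1/n)$. Under (A1), the maximum degree is polylogarithmic w.h.p., and the expected number of $k$-cycles is at most $(qp)^k$.

Put $z=\exp(C(\log\log p)^3)$. Then w.h.p. every ball of radius $2\gamma$ has at most $z$ nodes, and at most $z$ nodes lie on cycles of length at most $4\gamma+1$. Consequently, at most $z^2$ edges lie on such cycles, and all but $z^2$ of the balls of radius $2\gamma$ induce trees.

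### B.2 Proof of Theorem 1(b)

Condition on a graph with these properties. By (A2), $\xi$ has order $\sqrt{\log p/n}$.

*Distant pairs.* For independent variables, $\hat\rho$ is distributed as one coordinate of a uniform unit vector in $\mathbb R^n$. The sum of two squared coordinates has the $\mathrm{Beta}(1,(n-2)/2)$ law, so $P(|\hat\rho|>\xi)\le(1-\xi^2)^{(n-2)/2}$.

If $i$ and $j$ are at distance greater than $\gamma$, then $u=|\rho_{ij}|=o(1/n)$. The standardized pair has density at most $\sqrt{(1+u)/(1-u)}$ times that of $\mathcal N(0,(1+u)\mathbf I)$. Since $\hat\rho$ is scale invariant, for large $p$,

$$
P(|\hat\rho_{ij}|>\xi)\le2p^{-1}\exp(-\sqrt{\log p}). \tag{5}
$$

*Good nodes.* Put $\omega=(\log p)^{1/4}/\sqrt n=o(\xi)$. Call $i$ *good* if:

- its ball of radius $2\gamma$ induces a tree $T$;
- $|\hat\rho_{ij}|\le\xi$ for all $j$ at distance greater than $\gamma$ from $i$;
- $|\hat\rho_{jk}-\rho_{jk}|\le\omega$ for all $j,k$ within distance $\gamma$ of $i$.

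By Bernstein's inequality, the last bound fails for a given pair with probability at most $C\exp(-a\sqrt{\log p})$. Together with (5) and $\log z=o(\sqrt{\log p})$, this bounds the expected number of nodes that are not good by $p\exp(-a\sqrt{\log p})$.

Let $i$ be good, and let $\rho^T$ denote correlations in the model obtained by restricting $R$ to $T$. A walk that starts within distance $\gamma$ of $i$ needs more than $\gamma$ steps to leave $T$. Hence $\hat\rho_{jk}=\rho^T_{jk}+o(\xi)$ for all $j,k$ within distance $\gamma$ of $i$. The correlations $\rho^T$ multiply along paths, and by Lemma 5 they are at most $\alpha$ in absolute value.

Suppose $j$ is at distance between $2$ and $\gamma$ from $i$, and $|\hat\rho_{ij}|>\xi$. An interior node $k$ of the path from $i$ to $j$ has $\min(|\rho^T_{ik}|,|\rho^T_{jk}|)\ge|\rho^T_{ij}|/\alpha$. So $ij$ is pruned.

Now let $ij$ be a strong edge, and put $\phi(x)=-\frac12\log(1-x^2)$. Then $\phi(\rho_{ij})\ge(1+\epsilon/2)\phi(\xi)$ for large $p$. Since $x\phi'(x)/\phi(x)$ is bounded on $(0,\alpha]$, we get $|\rho_{ij}|\ge(1+a)\xi$. The edge therefore passes the threshold, and its sign is correct by (3). A node $k$ that prunes it must have $|\hat\rho_{ik}|>\xi$, so $k$ is within distance $\gamma$ of $i$. But in $T$, the path from $k$ to one endpoint passes through the other. Thus $\min(|\rho^T_{ik}|,|\rho^T_{jk}|)\le\alpha|\rho^T_{ij}|$, and $k$ does not prune $ij$.

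Each error counted in part (b) is therefore either a distant pair, controlled by (5), or one of at most $z$ pairs at a node that is not good. Markov's inequality completes the proof. $\square$

## Appendix C. Construction of the Best Parameterization

We use the bound $P(Y\ge t)\le(\mathrm e\mu/t)^t$ for a binomial variable $Y$ of mean at most $\mu\le t$. We may pass to subsequences of $p$, and may assume $n=\lceil(1+\epsilon)N\rceil$.

### C.1 Approximate Recovery with Prescribed Signs

**Lemma 6 (First Stage).** *Let $\delta\to0$, and let each graph come with an arbitrary signing of its edges. There are a parameterization and an estimator whose signed output differs from the signed graph $G$ in $o(cp\,\mathrm e^{-\ell})$ pairs w.h.p., uniformly in the signings.*

*Proof:* Fix $\kappa\in(0,1)$ with $(1+\epsilon)(1-\kappa)^4>1$, and put

$$
\Lambda=\max\{c,\sqrt{(1-\alpha^2)d}\},\qquad r=(1-\kappa)\alpha/\Lambda .
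$$

Then $\ell$ and $\Lambda$ tend to infinity, and

$$
nr^2/2\ge(1+\epsilon-o(1))(1-\kappa)^2L. \tag{6}
$$

Potentials always carry the prescribed signs. On the exceptional graphs for which our construction is not $\alpha$-walk-summable, we set $R_G=0$.

**Case 1: $c>\log^2p$.** Here $\Lambda=c$. Give every edge magnitude $r$. W.h.p. all degrees are at most $(1+\kappa)c$, and any two nodes have at most $6c^2/p+4\log p=o(c)$ common neighbors. The row sums of $\bar R$ are then below $\alpha$.

The matrix $\bar R^2$ has off-diagonal entries $o(r)$ and diagonal entries at most $r$. Hence all entries of $\bar R^k$ are at most $\alpha^{k-3}o(r)$, uniformly in $k\ge3$. Thus $\Sigma_{ii}=1+o(1)$ and $\Sigma_{ij}=R_{ij}+o(r)$ for $i\neq j$.

Output the pairs whose sample covariance satisfies $|\hat\Sigma_{ij}|>(1-\kappa)r$, with their signs. The logarithmic moment generating function of $X_iX_j-\Sigma_{ij}$ is $(1+o(1))x^2/2$ for $x=o(1)$. So a deviation of size $t=O(r)$ has probability at most $2\exp(-(1-o(1))nt^2/2)$. By (6), a given non-edge is output with probability at most $\mathrm e^{-(1+a)L}$, and a given edge is missed or wrongly signed with probability at most $\mathrm e^{-aL}$. The expected number of errors is $O(cp\,\mathrm e^{-aL})=o(cp/L)$. This suffices because $\mathrm e^{-\ell}\ge1/L$.

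**Case 2: $c\le\log^2p$.** Now (A1) and (A2) hold. Put

$$
d_1=\frac{(1+\kappa)\Lambda^2}{1-\alpha^2}\ge(1+\kappa)d,\qquad k=\lceil\Lambda^{3/4}\rceil .
$$

A *hub* is a node of degree greater than $\Lambda^{3/2}$ in $G$. A node is *crowded* if at least $k$ hubs lie within distance two of it. Form $H$ from $G$ by deleting the edges at nodes of degree greater than $d_1$, the edges at crowded nodes, and the edges on cycles of length at most $\gamma$.

*Step 1: few edges are deleted.* Since $d_1/c\to\infty$, the expected number of edges of the first kind is at most

$$
cp\left(\frac{\mathrm ec}{d_1-1}\right)^{d_1-1}\le cp\,\mathrm e^{-(1+\kappa/2)\ell}.
$$

A crowded node lies in a tree with at most $2k+1$ nodes that contains $k$ hubs. At least $k\Lambda^{3/2}/3$ further edges touch these hubs. The expected number of $j$-node trees through a given node is at most $(\mathrm ec)^j$. Given such a tree, the number of further edges touching $k$ specified nodes is binomial with mean at most $k\Lambda$. So a node is crowded with probability at most

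$$
(2k+1)(2\mathrm e\Lambda)^{2k+1}\exp(-k\Lambda^{3/2}/3)\le\exp(-\Lambda^{9/4}/4).
$$

Each crowded node causes at most $d_1$ additional deletions, and $\ell\le d\log d=O(\Lambda^2\log\Lambda)$. These deletions therefore have expectation $o(p\,\mathrm e^{-\ell})$. Short cycles account for $p^{o(1)}$ edges by Appendix B.1. Thus $|G\setminus H|=o(cp\,\mathrm e^{-\ell})$ w.h.p.

*Step 2: the potentials.* A *leaf* of a hub $i$ is a non-hub whose only hub neighbor in $H$ is $i$. Let $k_i$ be the number of leaves of $i$, with $k_i=0$ for non-hubs. Put $w_i=1+r^2k_i=O(1)$, and set

$$
|R_{ij}|=r/\sqrt{w_iw_j}\quad(ij\in H),\qquad R_{ij}=0\quad(ij\notin H).
$$

Let $U$ consist of the nodes of degree greater than $(1+\kappa)\Lambda$ in $G$, together with their neighbors. It contains all hubs and leaves, and $\mathbb E|U|\le p\,\mathrm e^{-a\Lambda}$ by the Chernoff bound. Split $H$ into four parts, and bound the norm of $\bar R$ on each.

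- $H_1$ consists of the edges joining hubs to their leaves. It is a disjoint union of stars. Since $r^2d_1\le(1-\kappa)\alpha^2/(1-\alpha^2)$, each star has squared norm $r^2k_i/(1+r^2k_i)\le\alpha^2-a$.

- $H_2$ consists of the other edges at hubs. No endpoint is crowded, so each has fewer than $k$ hub neighbors. A hub also has fewer than $k$ non-hub neighbors in $H_2$: each leads to another hub, and these hubs are distinct because $H$ has no 4-cycle. The norm is at most $2kr=o(1)$.

- $H_3$ consists of the remaining edges that meet $U$. It has maximum degree at most $\Lambda^{3/2}$, and w.h.p. it touches at most $p/\Lambda^3$ nodes. The probability that some set of $j\le p/\Lambda^3$ nodes spans at least $2j$ edges is at most
$$
\sum_j\Big(\frac{\mathrm ep}j\Big)^j\Big(\frac{\mathrm ejc}{4p}\Big)^{2j}\le\sum_{j\ge1}(2/\Lambda)^j=o(1).
$$
So every nonempty subgraph of $H_3$ has a node of degree at most three, and $H_3$ has an orientation with out-degrees at most three. Bounding the row and column sums of the oriented adjacency matrix gives norm at most $2r\sqrt{3\Lambda^{3/2}}=o(1)$.

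- $H_4$ consists of the edges that avoid $U$. Its norm is at most $r(1+\kappa)\Lambda=(1-\kappa^2)\alpha$.

Since $H_1$ and $H_4$ share no nodes, $\|\bar R\|<\alpha$ w.h.p.

*Step 3: all edges of $H$ are strong.* Let $ij\in H$. Condition on every node other than $i$ and those leaves of $i$ that differ from $j$. The unconditioned nodes induce a star, because $H$ has no triangles. Since conditioning reduces variance,

$$
\operatorname{Var}(X_i|X_j)\ge\Big(1-\frac{(k_i-1)r^2}{w_i}\Big)^{-1}=\frac{w_i}{1+r^2}.
$$

This also holds when $k_i=0$. By (3), $|\rho_{ij}|\ge(1-o(1))r$, so (6) gives $nI_{ij}\ge(1+a)\log p$. By Theorem 1(b), PCT errs on at most $|G\setminus H|+2p\exp(-a\sqrt{\log p})=o(cp\,\mathrm e^{-\ell})$ pairs. $\square$

### C.2 Proof of Theorem 2(b)

Suppose first that $\delta\to0$. If $\delta\ge1/L$, then $\mathrm e^{-\ell}=\delta$ and Lemma 6 suffices. Otherwise the first stage makes at most $t=\lfloor cp/(100L)\rfloor$ errors w.h.p., and we choose the signs so that these can be corrected.

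At most $(\mathrm ep^2/4t)^{2t}\le2^{0.03cp}$ graphs lie within edit distance $2t$ of a given graph. We can therefore color all graphs greedily with at most $2^{0.03cp}$ colors, so that distinct graphs within distance $2t$ have different colors.

Divide the pairs into $M\sim cp/6$ blocks of $\lceil3p/c\rceil$ pairs each, ignoring any remainder. By the Gilbert–Varshamov bound, there is a code in $\{\pm1\}^M$ with at least $2^{M/5}\ge2^{0.03cp}$ words that corrects $M/10$ errors. Assign distinct codewords to the colors. Give every edge of $G$ in the $j$th block the $j$th sign of the codeword for the color of $G$.

From each block, the estimator reads the sign of the first pair reported by the first stage, guessing if there is none. This is correct unless the block contains no edge of $G$ or contains a first-stage error. Blocks are empty independently, each with probability at most $\mathrm e^{-3}<0.05$, and $t=o(M)$. So w.h.p. the color is decoded. Then $G$ is the unique graph of that color within distance $t$ of the first-stage output.

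Next suppose that $c\to\infty$ and $\delta$ has a positive limit. Then $d=O(c)$ and $N=2(1-\delta)^2c^2L/\alpha^2$ for large $p$. Keep each edge independently with probability $u=(1+\kappa)(1-\delta)$, where $\kappa>0$ is now small enough that $u<1$ and $(1+\kappa)^2<1+\epsilon$. The retained graph $G'$ is Erdős–Rényi with parameter $uc$, and its threshold at distortion $1/c$ is asymptotic to $(1+\kappa)^2N$. Apply the case already proved to $G'$. The output is w.h.p. within distance $(1-u+o(1))cp/2\le\delta cp/2$ of $G$. Fixing the best $G'$ for each $G$ makes the parameterization deterministic.

Finally, replace $R_G$ by $(1-x)R_G+x\alpha A_G/p$, where $A_G$ is the adjacency matrix. This is $\alpha$-walk-summable, and it is proper for all small $x>0$. For fixed $p$ and $n$, the success probability is continuous in $x$. $\square$

### C.3 Proof of Proposition 4

Give every pair an independent uniform sign, and let $S_G$ be the signed adjacency matrix. Bandeira and van Handel (2016) show that a symmetric matrix with independently signed entries $\pm b_{ij}$ has expected norm at most

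$$
C\Big(\max_i\big(\textstyle\sum_jb_{ij}^2\big)^{1/2}+\max_{ij}|b_{ij}|\sqrt{\log p}\Big).
$$

The maximum degree is $O(c)$ w.h.p., and the norm concentrates by Talagrand's inequality for convex Lipschitz functions. We can therefore fix the signs and a constant $K$ so that $\mathcal A=\{G:\|S_G\|\le K\sqrt c\}$ has probability $1-o(1)$. Put $R_G=\alpha S_G/(K\sqrt c)$ on $\mathcal A$, and $R_G=\alpha A_G/p$ elsewhere.

Use maximum likelihood over $\mathcal A$. The Bhattacharyya coefficient of two of these models is

$$
\frac{(\det J\det J')^{1/4}}{\det((J+J')/2)^{1/2}}\le\exp(-a\|J-J'\|_F^2),
$$

by the strong concavity of $\log\det$ on positive definite matrices of norm at most two. Thus a graph at edit distance $k$ from $G$ has at least the likelihood of $G$ with probability at most $\exp(-ank/c)$. There are at most $p^{2k}$ such graphs, and the sum over $k\ge1$ tends to zero when $n\ge Cc\log p$. $\square$

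## Appendix D. Necessary Conditions for Model Selection

### D.1 Removable Sets

The divergence between centered Gaussian models with precision matrices $J=\Sigma^{-1}$ and $J'$ is

$$
D(J\|J')=\tfrac12\sum_k\big(\lambda_k-\log(1+\lambda_k)\big), \tag{7}
$$

where the $\lambda_k$ are the eigenvalues of $\Sigma^{1/2}(J'-J)\Sigma^{1/2}$.

For $0<b\le1-\alpha$, call a symmetric matrix $J'$ *$b$-admissible* if its spectrum lies in $[b,1/b]$ and $\sum_{i,j}|J'_{ij}|\le p/b$. These matrices form a convex set containing all $\alpha$-walk-summable models. Call $F\subseteq G$ *$(\theta,b)$-removable* if some $b$-admissible $J'$ with off-diagonal support in $G\setminus F$ satisfies

$$
nD(J_G\|J')\le(1-\theta)L|F| .
$$

The matrix $J'$ need not be the model that the parameterization assigns to $G\setminus F$.

**Lemma 7 (Large Removable Sets Are Not Found).** *Consider an ensemble of type $(c,q)$ with $q\le1/2$, and an estimator that outputs at most $2cp$ pairs. There is $K=K(\theta,b)$ such that w.h.p. $\hat G$ contains no $(\theta,b)$-removable set of size at least*

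$$
m_0=Kcp\,\log(2+\sqrt n/c)/L .
$$

*Proof:* Let $|G_0|\le cp$. An admissible matrix with off-diagonal support in $G_0$ has at most $k=\lfloor2cp\rfloor$ free entries. Multiply them by $\sqrt n$ and round toward zero. The result is an integer vector of $\ell_1$-norm at most $T=p\sqrt n/b$, and the number of such vectors is at most

$$
\big(2\mathrm e(1+T/k)\big)^k\le Z:=\exp\big(Ccp\log(2+\sqrt n/c)\big).
$$

Choose one admissible matrix for each vector that occurs, and call the resulting set $\mathcal M(G_0)$. Every admissible $J'$ on $G_0$ has a representative $J''\in\mathcal M(G_0)$ with $n\|J'-J''\|_F^2\le16cp$.

Let $|G|\le cp$, and let $F$ be removable with $|F|=m\ge m_0$. Take $J'$ from the definition, and its representative $J''\in\mathcal M(G\setminus F)$. The function $D(J_G\|\cdot)$ and its gradient vanish at $J_G$. On admissible matrices, its Hessian lies between $b^2/2$ and $1/(2b^2)$ with respect to the Frobenius norm. Its gradient at $J'$ thus has norm at most $C\sqrt{D(J_G\|J')}$. For large $K$,

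$$
nD(J_G\|J'')\le(1-\theta)Lm+C\big(\sqrt{Lm\,cp}+cp\big)\le(1-3\theta/4)Lm .
$$

Under $J_G$, the log-likelihood ratio of the samples against $J''$ is

$$
nD(J_G\|J'')+\tfrac12\sum_{t=1}^n\sum_j\lambda_j(g_{tj}^2-1),
$$

with independent standard normal $g_{tj}$ and with $\lambda_j$ as in (7). Admissibility gives $\max_j|\lambda_j|\le C$, and hence $n\sum_j\lambda_j^2\le CLm$. By Bernstein's inequality, the log-likelihood ratio exceeds $(1-\theta/2)Lm$ with probability at most $\mathrm e^{-aLm}$. Therefore

$$
P_{J_G}(F\subseteq\hat G)\le\mathrm e^{-aLm}+\mathrm e^{(1-\theta/2)Lm}\sum_{J''\in\mathcal M(G\setminus F)}P_{J''}(F\subseteq\hat G).
$$

Multiply by $P(G)$, and sum over all $G$ with $|G|\le cp$ and all removable $F\subseteq G$ of size $m$. In the second term, use $P(G)\le2^m\mathrm e^{-Lm}P(G\setminus F)$, and reindex the sum by $G_0=G\setminus F$ and $F$. For each fixed $J''$ we have $\sum_FP_{J''}(F\subseteq\hat G)\le2^{2cp}$. The total is at most

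$$
2^{cp}\mathrm e^{-aLm}+2^{3cp}Z\,\mathrm e^{-\theta Lm/2}\le2\mathrm e^{-cp}
$$

for large $K$. Sum over $m\le cp$, and add $P(|G|>cp)=o(1)$. $\square$

### D.2 Finding Removable Sets

Put $\iota_e=\frac12s_e^2(1+\rho_e^2)$. The first lemma holds on every graph.

**Lemma 8 (Edges with Small Potentials).** *For $\epsilon\in(0,1)$ there are $s_0,\beta>0$ with the following property. If every edge of $W\subseteq G$ has $s_e\le s_0$ and $n\iota_e\le(1-\epsilon)L$, then $W$ has an $(\epsilon/2,1-\alpha)$-removable subset of size at least $\beta|W|$.*

*Proof:* Let $B_e$ agree with $R$ at the two entries of $e$ and vanish elsewhere. For $t\in[0,1]^W$, let $J_t=J+\sum_et_eB_e$ and $\Phi(t)=D(J\|J_t)$. Each $J_t$ is $\alpha$-walk-summable, and taking $t=\mathbf 1_F$ deletes $F$.

For a single edge, the two eigenvalues that contribute to (7) have absolute values $s_e(1\pm\rho_e)$. Hence $\Phi(\mathbf 1_e)\le(1+Cs_0)\iota_e$. For distinct edges,

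$$
\partial_e\partial_{e'}\Phi=\tfrac12\operatorname{tr}(J_t^{-1}B_eJ_t^{-1}B_{e'})\le g(e,e'):=\tfrac12\operatorname{tr}(\Gamma\bar B_e\Gamma\bar B_{e'}).
$$

Deleting edges one at a time and integrating these mixed derivatives gives

$$
\Phi(\mathbf 1_F)\le\sum_{e\in F}\Phi(\mathbf 1_e)+\sum_{\{e,e'\}\subseteq F}g(e,e').
$$

All $g(e,e')$ are nonnegative. With $\bar B=\sum_{e\in W}\bar B_e$, their sum over pairs in $W$ is at most

$$
\tfrac14\operatorname{tr}(\Gamma\bar B\Gamma\bar B)\le\tfrac12\|\Gamma\|^2\sum_{e\in W}R_e^2\le\frac{|W|L}{n(1-\alpha)^2},
$$

where we used $R_e^2\le2\iota_e$.

Choose $F\subseteq W$ uniformly among subsets of size $m=\lceil\beta|W|\rceil$. It contains a given pair of edges with probability at most $2\beta m/|W|$. Some choice of $F$ therefore has

$$
n\Phi(\mathbf 1_F)\le\Big((1+Cs_0)(1-\epsilon)+\frac{2\beta}{(1-\alpha)^2}\Big)Lm .
$$

Take $s_0$ and $\beta$ small. $\square$

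For edges with larger correlations, the diagonal of $J$ must also be adjusted.

**Lemma 9 (Edges with Moderate Correlations).** *Assume (A1), and fix $\tau>0$. There are $\beta,b>0$ such that the following holds for large $p$. Let $W$ be a set of weak edges with $|\rho_e|>\tau$, none on a cycle of length at most $\gamma$. Then $W$ has an $(\epsilon/2,b)$-removable subset of size at least $\beta|W|$.*

*Proof:* Put $h(e,e')=\sum_{i\in e,j\in e'}\Gamma_{ij}$, which is at least one if the two edges meet. By Lemma 5, the degree vector $v$ of $W$ has bounded entries. Hence $\sum_{e,e'\in W}h(e,e')=v^T\Gamma v\le C_1|W|$ for a constant $C_1\ge1$.

Fix $\zeta\in(0,1)$, and select each edge of $W$ independently with probability $\pi=\zeta/(2C_1)$. Discard each selected edge whose total $h$-value with the other selected edges exceeds $\zeta$. The expected number remaining is at least $(\pi-C_1\pi^2/\zeta)|W|=\pi|W|/2$. We obtain a matching $F$ of at least this size. The covariance matrix of its endpoints differs from $\bigoplus_{e\in F}\Sigma_e$ by a symmetric matrix with absolute row sums at most $\zeta$, and hence with norm at most $\zeta$.

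Let $B_e^0=\operatorname{diag}(\Sigma_e)^{-1}-\Sigma_e^{-1}$. The matrix $\Sigma_e^{1/2}B_e^0\Sigma_e^{1/2}$ has eigenvalues $\pm\rho_e$. By (4), the off-diagonal entry of $B_e^0$ is $R_e+o(1)$. Replace this entry by $R_e$, and add the resulting blocks to $J$ for all $e\in F$. This gives a matrix $J'$ with off-diagonal support in $G\setminus F$.

The matrix square root is Lipschitz on matrices whose spectrum is bounded below. By Weyl's inequality, the eigenvalues in (7) are therefore $\pm\rho_e+O(\zeta)$ for $e\in F$, together with zeros. Since $|\rho_e|\le\alpha$ and only $O(p)$ entries change, each by $O(1)$, the matrix $J'$ is $b$-admissible for a fixed $b$ when $\zeta$ is small. Moreover,

$$
D(J\|J')\le\sum_{e\in F}(I_e+C\zeta).
$$

Since $I_e\ge\tau^2/2$, we can choose $\zeta$ so that $C\zeta\le\epsilon I_e/4$. As $L\sim\log p$, this gives $nD(J\|J')\le(1-\epsilon/2)L|F|$. $\square$

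### D.3 Proof of Theorem 1(a)

W.h.p. only $p^{o(1)}$ edges lie on cycles of length at most $\gamma$. Divide the other weak edges according to whether $|\rho_e|\le\tau$. In that case, (3) and $I_e\ge\rho_e^2/2$ give

$$
\iota_e\le\frac{1+\tau^2}{(1-\tau^2)^2}I_e+O(\alpha^\gamma).
$$

For small fixed $\tau$, these edges satisfy the hypotheses of Lemma 8 with $\epsilon/2$ in place of $\epsilon$. The remaining edges satisfy those of Lemma 9. If $\hat G$ contained $m_0/\beta$ edges of either kind, it would contain a removable set of size at least $m_0$. Lemma 7 excludes this w.h.p., and $m_0=O(cp\log\log p/\log p)$. $\square$

### D.4 Proof of Theorem 2(a)

We may assume that $n=\lfloor(1-\epsilon)N\rfloor$ and that the estimator outputs at most $2cp$ pairs. The hypotheses imply $N/L\to\infty$. Define $s\to0$ by $ns^2/2=(1-\epsilon/2)L$, so that

$$
s^{-2}\le(1-\epsilon/2)\,N/(2L). \tag{8}
$$

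Call an edge *faint* if $\iota_e\le s^2/2$. Since $d\le\max\{\mathrm ec,\log L\}$, we have $n=O(c^2L\log L)$. Lemmas 7 and 8 show that w.h.p.

$$
\hat G\text{ contains }O(cp\log L/L)\text{ faint edges.} \tag{9}
$$

By Lemma 5, each node has $O(s^{-2/3})=o(1/s)$ edges with $|\rho_e|>s^{1/3}$. Every other edge that is not faint has $s_e\ge(1-o(1))s$. By (2), the number of edges that are not faint is at most

$$
(1+o(1))\frac{\alpha p}{2s}\ \text{ in total},\qquad(1+o(1))\frac{\alpha^2}{(1-\alpha^2)s^2}\ \text{ at each node}. \tag{10}
$$

*Case 1: the first term in (1) is the larger.* By (8) and (10), at most $(1-\epsilon/5)(1-\delta)cp/2$ edges are not faint. W.h.p. $|G|\sim cp/2$, so by (9) the estimator misses at least

$$
\big(\delta+\epsilon(1-\delta)/5-o(1)\big)\,cp/2
$$

edges, and fails.

*Case 2: the second term in (1) is the larger.* Now $d\to\infty$ and $c=O(\sqrt d)$, so $\ell\to\infty$ and $c=o(\ell)$. By (8) and (10), every node of degree $k=\lceil(1-\epsilon/3)d\rceil$ has a faint edge. With $q=c/p$, the expected number of such nodes is

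$$
p\binom{p-1}kq^k(1-q)^{p-1-k}\ge p\Big(\frac{(p-1)q}k\Big)^k\mathrm e^{-2c}\ge p\,\mathrm e^{-(1-\epsilon/3+o(1))\ell}.
$$

This is at least $p/\log p$. Changing one pair changes the count by at most two, so its variance is at most $2cp$ by the Efron–Stein inequality. Hence w.h.p. $G$ has at least $p\,\mathrm e^{-(1-\epsilon/4)\ell}$ faint edges.

Since $\mathrm e^\ell\le L$, (9) shows that the estimator finds $O(cp\,\ell\,\mathrm e^{-\ell})$ of these. It is allowed to miss at most $\delta cp/2\le cp\,\mathrm e^{-\ell}$ edges. Because $c=o(\ell)$, both quantities are $o(p\,\mathrm e^{-(1-\epsilon/4)\ell})$. So the estimator fails w.h.p. $\square$
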